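# The Subspace Bias of Convex Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning compensates for scarce data by learning a representation that the tasks share, and trace-norm regularization is its standard convex formulation. However, it has been open whether this method finds the shared subspace when the number of tasks grows and the number of samples per task stays fixed (Boursier, Konobeev and Flammarion, 2022). In this paper, we show that in general it does not, and we determine its error up to constants. For a well-conditioned subspace of dimension $r\ge2$, isotropic sub-Gaussian inputs and $m\gtrsim r$ samples per task, the worst-case limiting angle under the best tuning is of order $(r/m)^{3/2}$. The lower bound holds on a mixture of two Gaussians. It applies to every convex spectral penalty on a learned covariance matrix, so the trace norm is optimal in this family. Moreover, we prove that the bias vanishes for Gaussian inputs, even with one sample per task. In that case the subspace error is asymptotically normal, and we give conditions under which it has the minimax order.

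## 1 Introduction

Many applications have a large number of related tasks and only a few samples for each. A basic model consists of $T$ linear regressions in $\mathbb R^d$, with $m$ samples each, whose weight vectors lie in a common $r$-dimensional subspace. When $m$ is fixed, no single weight vector can be estimated consistently. The subspace can be, and it is the object that transfers to new tasks.

Trace-norm regularization is the best-known convex method for this model. Boursier et al. (2022) gave its first estimation guarantee for small $m$. Their bound on the squared sine of the subspace angle is of order $r^2d/m^2$ and does not vanish as $T$ grows, whereas the angle in their experiments does. In their Section 5, they leave it open to prove that the angle converges to zero. They point out that this would give an optimal meta-learning bound with no further condition on $m$ or on the input distribution.

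The question cannot be answered through the error of the weight matrix, because that error stays of order $r/m$ per task even when the subspace is known. We instead write the penalty as a minimum over a covariance matrix $D$. With $D$ fixed, the dual problem splits into independent tasks. Optimality then says that $D$ and the second moment of the dual vectors have the same eigenvectors in the same order. We compute the learned subspace from this condition.

Our contributions are as follows.

- We prove that trace-norm regularization reaches an angle of order $(r/m)^{3/2}$ on well-conditioned tasks, for every isotropic sub-Gaussian input distribution. The bound does not depend on $d$, and the number of tasks required is nearly linear in $d$ (Theorem 4).
- We answer the open question in the negative. On a single instance, the angle stays above a constant times $(r/m)^{3/2}$ as $T\to\infty$. This holds for every regularization level and every convex spectral penalty on $D$ (Theorem 5).
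- We answer it in the affirmative for Gaussian inputs and every $m\ge1$, with a central limit theorem and an explicit variance bound (Theorem 6).

## 2 Related Work

**Convex multi-task learning** with a learned covariance goes back to Argyriou et al. (2007, 2008), whose variational formulas we use. Zhang and Yeung (2010) place the covariance on the tasks. Liu et al. (2017) give the dual problem and the primal-dual correspondence with that covariance fixed. Lemma 1(a) is the feature-side, squared-loss counterpart of their correspondence.

**Statistical analysis of the trace norm** has mostly concerned the whole matrix. Bach (2008) keeps its dimensions fixed, and the multi-task bounds of Rohde and Tsybakov (2011) need $m\ge d$. Maurer and Pontil (2013) bound the excess risk. The closest work is Boursier et al. (2022). We know of no earlier result that decides subspace consistency at fixed $m$.

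**Subspace estimation by other methods** is better understood. Available methods include moments (Tripuraneni et al., 2021), split-sample moments (Duchi et al., 2022; Niu et al., 2024) and nonconvex optimization (Thekumparampil et al., 2021; Ding et al., 2026). Niu et al. (2024) and Cai et al. (2026) study optimal rates.

**Incidental parameters** are a classical source of inconsistency (Neyman and Scott, 1948). Bai et al. (2021) found such a bias in centroid meta-learning under misspecification. Our model is well specified. Input symmetry is known to protect the direction of a regression estimate (Li and Duan, 1989), and Theorem 6 has the same flavor.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the trace norm, and $\|G\|_{L^p}=(\mathbb E\|G\|^p)^{1/p}$. Eigenvalues $\lambda_j(G)$ are in nonincreasing order. Positive constants $c,C,C_0$ depend only on the parameter $\kappa$ below, and $O(a)$ is a term of norm at most $Ca$. Throughout, $\epsilon=\sqrt{r/m}$.

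## 3 Problem Statement

The tasks $(w_t,X_t,y_t)$, $t\le T$, are independent copies of $(w,X,y)$. Here $y=Xw+\xi\in\mathbb R^m$, and $w$, $X$, $\xi$ are independent.

**Assumption 1.**

1. $\|w\|\le1$, and $S=\mathbb Eww^\top$ has rank $r<d$, range $\mathcal B$ and nonzero eigenvalues $s_1\ge\dots\ge s_r$.
2. The rows of $X$ are independent copies of $x$, where $\mathbb Exx^\top=I$ and $\mathbb Ee^{\langle u,x\rangle}\le e^{\kappa^2\|u\|^2/2}$ for all $u$.
3. The entries of $\xi$ are i.i.d., satisfy the same sub-Gaussian bound, and have variance $\sigma^2\in(0,1]$.

We always have $s_r\le1/r$, and we call the tasks well-conditioned when $s_r\ge1/(100r)$. The estimator $(\hat W,\hat D)$ is any measurable solution of

$$
\min_{W=(v_1,\dots,v_T),\ D\succeq0}\ \frac1T\sum_{t=1}^T\Big(\frac1m\|y_t-X_tv_t\|^2+v_t^\top D^+v_t\Big)+\psi(D)
\quad\text{s.t. } v_t\in\operatorname{range}(D). \tag{1}
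$$

The penalty $\psi$ is *admissible* if it is nonnegative, proper, closed and convex, has bounded sublevel sets, and satisfies $\psi(ODO^\top)=\psi(D)$ for all orthogonal $O$.

The choice $\psi(D)=\lambda^2\operatorname{tr}D$ gives the penalty $2\lambda\|W\|_*/\sqrt T$. We call it the *trace norm at level $\lambda$*. Other admissible choices give:

- the squared trace norm, which is the penalty of Zhang and Yeung (2010);
- the Schatten $p$-penalties for $1\le p\le2$;
- the squared spectral $k$-support and box norms (McDonald et al., 2016).

For large $T$, the level used by Boursier et al. (2022) is a constant times $\sigma/\sqrt m$. Their analysis adds a bound on the column norms, which they note is unnecessary in practice. We study the estimator without it.

Let $\hat{\mathcal U}$ be the span of the $r$ leading left singular vectors of $\hat W$. Its error is

$$
\sin\theta_T=\max\{\operatorname{dist}(b,\hat{\mathcal U}):b\in\mathcal B,\ \|b\|=1\}.
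$$

If the $r$-th and $(r+1)$-th singular values of $\hat W$ coincide, the subspace is undefined and we set $\sin\theta_T=1$. The question is whether $\sin\theta_T\to0$ with $m$ fixed.

## 4 Dual Form with $D$ Fixed and Alignment Certificates

For one task and $D\succeq0$, define

$$
K=XDX^\top+mI,\qquad \alpha=K^{-1}y,\qquad z=X^\top\alpha .
$$

Let $f_T(D)$ and $M_T(D)$ be the averages of $y^\top K^{-1}y$ and $zz^\top$ over the tasks. Let $f(D)$ and $M(D)$ be their expectations.

**Definition 1** (Alignment). Two symmetric matrices are *aligned* if they have a common orthonormal eigenbasis in which both eigenvalue sequences are nonincreasing. We call such a basis an *aligning basis*.

**Lemma 1.** *Let $\psi$ be admissible.*

*(a) The function $f_T$ is convex with gradient $-M_T$. The matrix $\hat D$ minimizes $f_T+\psi$, and the columns of $\hat W$ are $\hat Dz_t(\hat D)$.*

*(b) $\hat D$ and $M_T(\hat D)$ are aligned. When $\hat{\mathcal U}$ is defined, it is spanned by the first $r$ vectors of any aligning basis.*

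*(c) For the trace norm, $M_T(\hat D)\preceq\lambda^2I$, $M_T(\hat D)\hat D=\lambda^2\hat D$ and $\lambda^2\operatorname{tr}\hat D\le f_T(0)$.*

*The alignment and part (c) also hold for minimizers of $f+\psi$, with $M$ and $f$ in place of $M_T$ and $f_T$.*

The ordering in (b) is where convexity of $\psi$ enters. The next lemma passes to the limit.

**Lemma 2.** *Suppose that $m\ge2$ or that $x$ is Gaussian.*

*(a) Almost surely, $f_T\to f$ and $M_T\to M$ uniformly on bounded sets. For a fixed admissible $\psi$, the function $f+\psi$ has a unique minimizer $\bar D$, and $\hat D\to\bar D$ almost surely.*

*(b) If $D\succeq0$ and $M(D)$ are aligned, then both commute with every orthogonal $O$ such that $OSO^\top=S$ and $Ox$ has the law of $x$.*

## 5 The Debiased Covariance

Adding the residual correlation to a fitted vector $v=Dz$ gives

$$
v+\frac1mX^\top(y-Xv)=(I+D)z .
$$

This is the correction used in the debiased Lasso (Javanmard and Montanari, 2014). We use it only in the analysis. Define

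$$
\tilde S_T(D)=(I+D)M_T(D)(I+D).
$$

An aligning basis with eigenvalue pairs $(\delta_j,\mu_j)$ diagonalizes $\tilde S_T$, with nonincreasing eigenvalues $(1+\delta_j)^2\mu_j$. Hence $\hat{\mathcal U}$ is a leading eigenspace of $\tilde S_T(\hat D)$.

We expand the mean of this matrix around $S$. Put

$$
P=D(I+D)^{-1},\qquad J=(I-P)S^{1/2},\qquad \mathcal K(G)=\frac1m\big(\mathbb E[(x^\top Gx)\,xx^\top]-G\big).
$$

The matrix $J$ measures how much the signal is shrunk, and $\mathcal K$ records the fourth moments of the inputs. The lemma allows a sample weight $H$, which the lower bound needs. For $H=I$ it describes $\mathbb E\tilde S_T(D)$.

**Lemma 3.** *Let $m\ge5r$, and let $D\succeq0$ be deterministic with rank at most $2r$. Let $H\succ0$ be a random $m\times m$ matrix independent of $(w,X,\xi)$. Define*

$$
z=X^\top(XDX^\top+mH^{-1})^{-1}y,\qquad \tilde S=(I+D)\,\mathbb E[zz^\top]\,(I+D),
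$$

$$
\hat\Sigma=X^\top HX/m,\qquad \Gamma=D(I+\hat\Sigma D)^{-1}.
$$

*Suppose that $\|H-I\|_{L^{12}}\le C\epsilon^3$ and $\|\Gamma\|_{L^6}\le C$. Then there is a matrix $L$ of rank at most $r$ such that*

$$
L=S^{1/2}+O(\epsilon^2\|J\|),\qquad \tilde S\succeq LL^\top,\qquad
\tilde S=LL^\top+\frac{\sigma^2}mI+O\Big(\epsilon^2\|J\|^2+\frac{\epsilon^2}m\Big). \tag{2}
$$

*Moreover,*

$$
\tilde S=S+\frac{\sigma^2}mI-\mathcal K(P)JS^{1/2}-S^{1/2}J^\top\mathcal K(P)+\mathcal K(JJ^\top)+O\Big(\epsilon^3\sqrt{s_1}\,\|J\|+\frac{\epsilon^2}m\Big). \tag{3}
$$

The matrix $\Gamma$ is symmetric and vanishes on $\ker D$. On $\operatorname{range}(D)$ it equals $(D^{-1}+\hat\Sigma_D)^{-1}$, where $\hat\Sigma_D$ is the compression of $\hat\Sigma$ to that range. Therefore

$$
\|\Gamma\|\le\min\{\|D\|,\ \|\hat\Sigma_D^{-1}\|\}. \tag{4}
$$

## 6 Convergence Analysis

We first bound the angle from above, then show that the bound cannot be improved, and finally treat Gaussian inputs. The proofs of the three theorems and of Lemmas 1–3 are in the Appendix.

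### 6.1 Upper Bound for the Trace Norm

**Theorem 4.** *Let $m\ge C_0r$ and $T\ge C_0\,d\,m^8\log^3(eT)$. With probability at least $1-T^{-2}$, the following holds for every $\lambda\in[2/\sqrt m,\ \sqrt{s_r}/2]$. Every trace-norm solution $\hat W$ at level $\lambda$ has rank exactly $r$, and*

$$
\sin\theta_T\le C\,\frac rm\cdot\frac{\lambda}{\sqrt{s_r}} .
$$

*In particular, for well-conditioned tasks the level $\lambda=2/\sqrt m$ gives $\sin\theta_T\le C(r/m)^{3/2}$.*

For a new task $w\in\mathcal B$ with $\|w\|\le1$, the best predictor in $\hat{\mathcal U}$ then has excess risk $O((r/m)^3)$. Fitting $r$ coefficients from $m$ samples with unit noise costs order $r/m$ even when $\mathcal B$ is known. So for new tasks of the same size, the representation error is of lower order than the oracle error. This is the meta-learning consequence that motivated the question.

### 6.2 Lower Bound for All Admissible Penalties

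**Theorem 5.** *There are absolute constants $c,C_0>0$ with the following property. Let $r\ge2$, $m\ge C_0r$ and $d\ge2r+m^4$. There is an instance of Assumption 1 with well-conditioned tasks, $\sigma=1$ and $\kappa^2=3/2$ on which every admissible $\psi$ satisfies*

$$
\liminf_{T\to\infty}\ \sin\theta_T\ \ge\ c\,(r/m)^{3/2}\qquad\text{almost surely.}
$$

*The same holds when $\psi$ depends on $T$ and on the data, provided that $\hat D$ stays bounded. For $r=2$, the conclusion also holds on an instance with $\kappa=1$.*

For the trace norm, boundedness holds under any tuning rule with $\liminf_T\lambda_T>0$, however small the limit. The last sentence of the theorem covers the strict reading of the $1$-sub-Gaussian assumption of Boursier et al. (2022).

Theorems 4 and 5 show that the best worst-case limiting angle in the family (1) is $\Theta((r/m)^{3/2})$. The instance itself is statistically easy. Two samples $(x,y)$ and $(x',y')$ from one task satisfy $\mathbb E[yy'xx'^\top]=S$, so a split-sample spectral estimator is consistent on it.

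### 6.3 Convergence for Gaussian Inputs

Choose coordinates in which $S=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. Let $B=(e_1,\dots,e_r)$, and let $\hat\Pi$ be the projector onto $\hat{\mathcal U}$. With $Q=X^\top K^{-1}X$ and $z$ evaluated at $\bar D$, define for $j,k\le r$

$$
b_j=\mathbb E[Q_{jj}Q_{dd}+Q_{jd}^2],\qquad V_{jk}=\frac{\mathbb E[z_d^2z_jz_k]}{b_js_j\,b_ks_k}.
$$

**Theorem 6.** *Let $x\sim N(0,I_d)$ and $m\ge1$.*

*(a) Fix an admissible $\psi$ with $\operatorname{rank}\bar D\ge r$. Then $\sin\theta_T\to0$ almost surely. Moreover, $\sqrt T(I-\hat\Pi)B$ converges in law to a matrix whose first $r$ rows are zero and whose other rows are independent $N(0,V)$.*

*(b) For the trace norm at level $\lambda$,*

$$
V_{jj}\le C\Big(1+\frac1{m\lambda^2}\Big)^8\Big(\frac1{ms_j}+\frac1{m^2s_j^2}\Big).
$$

*(c) For the trace norm, $\operatorname{rank}\bar D\ge r$ for all sufficiently small $\lambda>0$. If $m\ge2r-2$ or $s_1=s_r$, it suffices that $\lambda^2<(s_r+\sigma^2/m)/4$.*

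Take $\sigma=1$ and $\lambda=1/(2\sqrt m)$ in either explicit case of (c). If the law of $w$ is invariant under coordinate sign changes, then $V$ is diagonal. The limit law then puts $\sin\theta_T$ at order at most

$$
\sqrt{\frac dT}\Big(\frac1{\sqrt{ms_r}}+\frac1{ms_r}\Big),
$$

which is the order of the minimax lower bound of Niu et al. (2024). Without sign invariance, the same bound applies to the root mean square of the $r$ principal sines.

### 6.4 Effect of the Input Distribution on the Limiting Angle

The following identity explains the difference between Theorems 5 and 6.

**Lemma 7.** *Let $x\sim N(0,I_d)$ and $D\succeq0$. In any orthonormal eigenbasis of $D$, for $j\ne l$,*

$$
M(D)_{jl}=b_{jl}S_{jl},\qquad b_{jl}=\mathbb E[Q_{jj}Q_{ll}+Q_{jl}^2]>0 .
$$

*The coefficient $b_{jl}$ is a continuous function of the eigenvalues of $D$.*

*Proof.* We have $M(D)=\mathbb E[QSQ]+\sigma^2\mathbb E[X^\top K^{-2}X]$. In the eigenbasis, changing the sign of a column of $X$ preserves both $K$ and the law of $X$. So the second term is diagonal. Likewise, $\mathbb E[Q_{ja}Q_{bl}]=0$ unless $(a,b)$ is $(j,l)$ or $(l,j)$, which gives the formula. Positivity holds because $Q_{jj}>0$ almost surely. Continuity follows by dominated convergence, since $K\succeq mI$. ∎

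There are thus two regimes.

- For Gaussian inputs, shrinkage only rescales the off-diagonal entries of $S$. Alignment forces these entries to vanish, so the eigenvectors are correct.
- For general inputs, (3) shows that fourth moments turn shrinkage into a rotation of size $\epsilon^2\|J\|/\sqrt{s_r}$. A convex penalty must shrink the signal directions at least as strongly as the noise directions. In high dimension this forces $\|J\|\gtrsim m^{-1/2}$, which gives the exponent $3/2$.

## 7 Conclusion and Future Work

We settled whether trace-norm regularization recovers the shared subspace from a fixed number of samples per task. It does for Gaussian inputs. For general isotropic sub-Gaussian inputs it has a bias of order $(r/m)^{3/2}$, and no admissible penalty improves this order.

Theorems 5 and 6 are asymptotic in $T$, and we did not optimize the powers of $m$ in the conditions of Theorems 4 and 5. Finite-sample versions of Theorem 6, non-Gaussian inputs with $m<C_0r$, and penalties that vanish as $T$ grows remain to be studied.

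# Appendix

## A Technical Lemmas

**Lemma 8** (Theobald, 1975). *Symmetric matrices satisfy $\operatorname{tr}(GG')\le\sum_j\lambda_j(G)\lambda_j(G')$, with equality if and only if they are aligned.*

**Lemma 9.** *Let $G$ be an $n\times k$ matrix with i.i.d. isotropic $\kappa$-sub-Gaussian rows, and let $Y=G^\top G/n$.*

*(a) (Vershynin, 2018, Theorem 4.6.1.) With probability at least $1-2e^{-t^2}$, we have $\|Y-I\|\le C\max(\eta,\eta^2)$, where $\eta=(\sqrt k+t)/\sqrt n$. Hence $\|Y-I\|_{L^{24}}\le C\sqrt{k/n}$ for $n\ge k$.*

*(b) (Mourtada, 2022, Theorem 4.) Suppose that $n\ge6k$ and that a row $g$ satisfies $\Pr(|\langle u,g\rangle|\le t)\le at$ for all unit $u$ and all $t>0$. Then $\Pr(\lambda_{\min}(Y)\le t)\le(a't)^{n/6}$ for $t\in(0,1)$, where $a'$ depends only on $a$. Hence, if also $n\ge300$, then $\|Y^{-1}\|_{L^{24}}$ is bounded in terms of $a$.*

**Lemma 10** (van der Vaart, 1998, Example 19.7 and Lemma 19.24). *Let square-integrable functions be indexed by a bounded subset of a Euclidean space. Suppose that they are Lipschitz in the index, with a square-integrable Lipschitz constant. Then their empirical means converge uniformly, almost surely. If a random index converges in probability to a fixed index, the centered empirical means at the two indices differ by $o_P(T^{-1/2})$.*

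Lemma 10 applies to $y^\top K^{-1}y$ and $zz^\top$, because $K\succeq mI$ gives

$$
|u^\top z(D)|\le\frac{\|Xu\|\|y\|}m,\qquad \|z(D)-z(D')\|\le\frac{\|X\|^3\|y\|}{m^2}\|D-D'\|. \tag{5}
$$

## B Technical Proofs

### B.1 Proof of Lemma 1

For fixed $D$, the substitution $v=D^{1/2}a$ turns each summand of (1) into a ridge regression. Its solution is $v=Dz$, and its value is

$$
y^\top K^{-1}y=\max_{\alpha'}\ \{2y^\top\alpha'-\alpha'^\top K\alpha'\}.
$$

This is convex in $D$ with gradient $-zz^\top$, which proves (a).

Write $\hat M=M_T(\hat D)$. Since $f_T$ is smooth and $\psi$ is convex, optimality gives

$$
\psi(D')\ge\psi(\hat D)+\operatorname{tr}\big(\hat M(D'-\hat D)\big)\qquad\text{for all }D'\succeq0 .
$$

Taking $D'=O\hat DO^\top$ shows that $\operatorname{tr}(\hat MO\hat DO^\top)$ is maximal at $O=I$. By Lemma 8, the two matrices are aligned. In an aligning basis, $\hat W\hat W^\top/T=\hat D\hat M\hat D$ has nonincreasing eigenvalues $\delta_j^2\mu_j$. This proves (b).

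For the trace norm, the displayed inequality says that $\lambda^2I-\hat M$ is positive semidefinite and annihilates $\hat D$. Comparing with $D=0$ bounds the trace. The same arguments apply to $f$. ∎

### B.2 Proof of Lemma 2

We have

$$
f(D)=\mathbb E\operatorname{tr}\big[K^{-1}(XSX^\top+\sigma^2I)\big]. \tag{6}
$$

The map $K\mapsto\operatorname{tr}K^{-1}$ is strictly convex. So $f$ can be affine between $D$ and $D'$ only if $X(D-D')X^\top=0$ almost surely. For $m\ge2$, the second moment of an off-diagonal entry is $\|D-D'\|_F^2$, which forces $D=D'$. For Gaussian $x$, a diagonal entry suffices. Hence $f$ is strictly convex.

Uniform convergence follows from Lemma 10. For any $D_1$ in the domain of $\psi$, we have $\psi(\hat D)\le f_T(0)+\psi(D_1)$, so $\hat D$ is almost surely bounded. Each limit point minimizes $f+\psi$, which proves (a).

For (b), let $\mathcal C$ be the convex hull of all orthogonal conjugates of $D$. Alignment and Lemma 8 give $\operatorname{tr}(M(D)(D'-D))\le0$ on $\mathcal C$. So $D$ is the unique minimizer of $f$ on $\mathcal C$. By (6), conjugation by the given $O$ preserves $f$, and it also preserves $\mathcal C$. It therefore fixes $D$ and $M(D)=-\nabla f(D)$. ∎

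### B.3 Proof of Lemma 3

Put $\Delta_0=X^\top X/m-I$, $\Delta=\hat\Sigma-I$ and $\Delta'=X^\top H^2X/m-I$. Then $\mathbb E\Delta_0=0$ and $\mathbb E[\Delta_0G\Delta_0]=\mathcal K(G)$ for symmetric $G$.

The push-through identity gives $z=(I+\hat\Sigma D)^{-1}(\hat\Sigma w+\eta)$, where $\eta=X^\top H\xi/m$. Since $I+\hat\Sigma D=(I+\Delta P)(I+D)$,

$$
(I+D)(I+\hat\Sigma D)^{-1}=(I+\Delta P)^{-1}=I-\Delta\Gamma,\qquad \Gamma=P-P\Delta\Gamma .
$$

Using $\hat\Sigma=(I+\Delta P)+\Delta(I-P)$, we obtain

$$
(I+D)z=w+(I-\Delta\Gamma)\big(\Delta(I-P)w+\eta\big).
$$

Let $N=(I-\Delta\Gamma)\Delta J$. Averaging first over $w$ and $\xi$ gives

$$
\tilde S=\mathbb E\big[(S^{1/2}+N)(S^{1/2}+N)^\top\big]+\frac{\sigma^2}m\,\mathbb E\big[(I-\Delta\Gamma)(I+\Delta')(I-\Gamma\Delta)\big]. \tag{7}
$$

To bound operator norms of these expectations, test them against fixed unit vectors $u,u'$. Each factor may then be compressed to the span of $u$, $u'$, $\operatorname{range}(D)$ and $\mathcal B$. This subspace is deterministic and has dimension at most $5r$. On it, Lemma 9(a) and the independence of $H$ give

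$$
\|\Delta_0\|_{L^6}\le C\epsilon,\qquad \|\Delta-\Delta_0\|_{L^6}+\|\Delta'-\Delta_0\|_{L^6}\le C\epsilon^3 .
$$

No product below has more than six random factors. Hölder's inequality and $\Gamma=P-P\Delta\Gamma$ yield

$$
\mathbb EN=\mathbb E[\Delta-\Delta P\Delta+\Delta P\Delta\Gamma\Delta]J=-\mathcal K(P)J+O(\epsilon^3\|J\|)=O(\epsilon^2\|J\|),
$$

$$
\mathbb ENN^\top=\mathcal K(JJ^\top)+O(\epsilon^3\|J\|^2)=O(\epsilon^2\|J\|^2).
$$

Similarly, $\mathbb E\Delta'=O(\epsilon^3)$ and $\mathbb E[\Delta\Gamma]=O(\epsilon^2)$. So the last expectation in (7) is $I+O(\epsilon^2)$.

Take $L=S^{1/2}+\mathbb EN$. It has $S^{1/2}$ as a right factor, so its rank is at most $r$. The matrix $\tilde S-LL^\top$ is the sum of $\mathbb E[(N-\mathbb EN)(N-\mathbb EN)^\top]$ and the last term of (7). Both are positive semidefinite, and (2) follows. Expanding (7) and using $\|J\|\le\sqrt{s_1}$ gives (3). ∎

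### B.4 Proof of Theorem 4

**Step 1: uniform deviation.** Let $\mathcal D=\{D\succeq0:\operatorname{rank}D\le r,\ \operatorname{tr}D\le m\}$. We claim that, with probability at least $1-T^{-2}$,

$$
f_T(0)\le3,\qquad \sup_{D\in\mathcal D}\|M_T(D)-M(D)\|\le C\sqrt{dr\log^3T/T}. \tag{8}
$$

The variable $\|y\|^2/m$ has mean at most $2$ and sub-exponential norm at most $C$. Bernstein's inequality gives the first bound.

The event $\{\|y\|^2\le Cm\log T\}$ has probability at least $1-T^{-10}$. For fixed $D$ and unit $u$, multiply $(u^\top z)^2$ by its indicator. By (5), the product has sub-exponential norm at most $C\log T$, and the mean changes by at most $CT^{-5}$.

The product of the unit sphere and $\mathcal D$ has a $T^{-10}$-net of log-cardinality at most $Cdr\log T$. Bernstein's inequality and a union bound give (8) on the net. By (5), the Lipschitz constant of $(u,D)\mapsto(u^\top z)^2$ has mean at most $Cd^2$. By Markov's inequality, its average over the tasks is at most $CT^5$ with probability at least $1-T^{-3}$. This extends the bound from the net and proves (8).

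Work on this event. The condition on $T$ gives

$$
\sup_{D\in\mathcal D}\|\tilde S_T(D)-\mathbb E\tilde S_T(D)\|\le\epsilon^2/m. \tag{9}
$$

Lemma 3 applies with $H=I$ to each $D\in\mathcal D$. Indeed, (4) and Lemma 9(a) give $\|\Gamma\|\le2$ with probability at least $1-2e^{-cm}$, and $\|\Gamma\|\le m$ always.

**Step 2: low-rank minimizers.** Let $\lambda\ge2/\sqrt m$. By Lemma 1(c), every minimizer $D$ of $f_T+\lambda^2\operatorname{tr}$ has trace at most $m$. Its range is spanned by the eigenvectors of $\tilde S_T(D)$ with eigenvalue greater than $\lambda^2$.

Suppose that $\operatorname{rank}D\le r$. We have $(I-P)\tilde S_T(I-P)=M_T\preceq\lambda^2I$. With (2) and (9), this gives $\|(I-P)L\|\le\sqrt2\lambda$. Thus $\|J\|\le\sqrt2\lambda+C\epsilon^2\|J\|$, and $\|J\|\le2\lambda$ for large $C_0$. Consequently,

$$
\|L-S^{1/2}\|\le C\epsilon^2\lambda,\qquad \Big\|\tilde S_T(D)-LL^\top-\frac{\sigma^2}mI\Big\|\le C\epsilon^2\lambda^2. \tag{10}
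$$

Since $\sigma^2/m\le\lambda^2/4$, it follows that $\lambda_{r+1}(\tilde S_T(D))\le\lambda^2/2$.

**Step 3: every minimizer has low rank.** Choose $\Lambda\ge1$ with $\Lambda^2\ge\|M_T(0)\|$. Let $\mathcal G$ be the set of pairs $(\lambda,D)$ with $\lambda\in[2/\sqrt m,\Lambda]$ and $D$ a minimizer at level $\lambda$. It is compact and has nonempty convex fibers over an interval, so it is connected.

The subset where $\operatorname{rank}D\le r$ is closed and contains $(\Lambda,0)$. By Step 2, it equals the subset where $\lambda_{r+1}(\tilde S_T(D))<\lambda^2$, which is open in $\mathcal G$. It is therefore all of $\mathcal G$.

**Step 4: the angle.** Let $\lambda\le\sqrt{s_r}/2$. By (10), the $r$-th singular value of $L$ is at least $0.9\sqrt{s_r}$, and $\lambda_r(\tilde S_T)>\lambda^2$. So $D$ has rank $r$. The same holds for $\hat W$, because $\hat W\hat W^\top/T=\lambda^2D^2$.

By (10) and the Davis–Kahan theorem, the sine of the largest angle between $\hat{\mathcal U}$ and $\operatorname{range}(L)$ is at most $C\epsilon^2\lambda^2/s_r$. Between $\operatorname{range}(L)$ and $\mathcal B$ it is at most $\|L-S^{1/2}\|/(0.9\sqrt{s_r})$. Adding the two bounds completes the proof. ∎

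### B.5 Proof of Theorem 5

**The instance.** Let $s=1/(100r)$ and $r_1=\lceil r/2\rceil$. Set $s_j=100s$ for $j\le r_1$ and $s_j=s$ for $r_1<j\le r$. Take $w=\sum_{j\le r}\pm\sqrt{s_j}\,e_j$ with independent uniform signs, and $\xi\sim N(0,I)$. Write $j'=r+j$, and define on $\mathbb R^{2r}$

$$
A=\frac14\sum_{j\le r}\big(e_je_j^\top+e_je_{j'}^\top+e_{j'}e_j^\top\big),\qquad \|A\|\le\frac12 .
$$

The first $2r$ coordinates of $x$ have law $\frac12N(0,I+A)+\frac12N(0,I-A)$. The other $n=d-2r\ge m^4$ coordinates are independent standard normals. Assumption 1 holds with $\kappa^2=3/2$.

On the first $2r$ coordinates, the Gaussian fourth-moment formula gives

$$
m\mathcal K(G)=\operatorname{tr}(G)I+G+\operatorname{tr}(GA)A+2AGA .
$$

Thus $\|\mathcal K(G)\|\le C\epsilon^2\|G\|$, and for diagonal $G$,

$$
\mathcal K(G)_{j'j}=\frac1{16m}\Big(\sum_{l\le r}G_{ll}+2G_{jj}\Big). \tag{11}
$$

**Step 1: passing to the limit.** Work on the almost sure event of uniform convergence in Lemma 2(a). Take a subsequence along which $\sin\theta_T$ tends to a limit smaller than $1$. Pass to a further subsequence along which $\hat D$ and its aligning bases converge. The limit $\bar D$ is aligned with $\bar M=M(\bar D)$. Let $\mathcal U$ be the span of the first $r$ limiting basis vectors. It suffices to bound its angle with $\mathcal B$.

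The instance is invariant under three kinds of maps:

- orthogonal maps of the last $n$ coordinates;
- joint sign changes of a pair $(j,j')$;
- exchanges of two pairs with equal $s_j$.

By Lemma 2(b), $\bar D$ and $\bar M$ consist of $2\times2$ blocks on the pairs and a multiple of $I_n$. Blocks with equal $s_j$ coincide.

**Step 2: removing the last $n$ coordinates.** Write $\bar D=D_0\oplus\delta_*I_n$, and split the design as $(X,X_*)$. Put

$$
Y=X_*X_*^\top/n,\qquad \gamma=1+n\delta_*/m,\qquad D=D_0/\gamma,\qquad H^{-1}=\gamma^{-1}I+(1-\gamma^{-1})Y .
$$

Then $K=\gamma K'$ with $K'=XDX^\top+mH^{-1}$. Hence $\gamma^2\bar M=M\oplus\mu_*I_n$, where $M=\mathbb Ezz^\top$ for the vector $z$ of Lemma 3.

We check the hypotheses of that lemma. Lemma 9 gives $\|Y-I\|_{L^{24}}\le Cm^{-3/2}\le C\epsilon^3$ and $\|Y^{-1}\|_{L^{24}}\le C$. So $\|H-I\|_{L^{12}}\le C\epsilon^3$. The one-dimensional marginals of $x$ have density at most $1$. By (4) and Lemma 9(b), $\|\Gamma\|\le\|H^{-1}\|\,\|(X^\top X/m)^{-1}\|$ is bounded in $L^6$. All these bounds are uniform in $\bar D$.

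Next, $\mu_*=\mathbb E[y^\top K'^{-1}YK'^{-1}y]\ge\mathbb E[\lambda_{\min}(Y)\operatorname{tr}K'^{-2}]$. At least $m-2r$ eigenvalues of $K'$ are at most $m\|H^{-1}\|$. Also, $\|Y-I\|\le1/2$ with probability at least $1/2$. Therefore

$$
\mu_*\ge c/m. \tag{12}
$$

**Step 3: identifying the subspace.** Since $1/m=100\epsilon^2s$, (3) gives $\|\tilde S-S\|\le C\epsilon^2s$. For large $C_0$, the $j$-th block of $\tilde S$ has one eigenvalue $\tilde s_j\in[s_j/2,2s_j]$ and one below $s/4$. Let $u_j=\cos\phi_j\,e_j+\sin\phi_j\,e_{j'}$ be its leading eigenvector, and let $\vartheta=\max_j|\sin\phi_j|$.

Let $\Pi$ project onto the first $2r$ coordinates. It commutes with $\bar D$ and $\bar M$. It is injective on $\mathcal U$, because the limiting sine is smaller than $1$. So $\Pi\mathcal U$ is spanned by $r$ independent joint eigenvectors that carry the $r$ leading eigenvalue pairs of $(\bar D,\bar M)$.

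These pairs are then also the leading ones within the first $2r$ coordinates. Hence $\Pi\mathcal U$ is the leading eigenspace of $\tilde S$, which is $\operatorname{span}(u_1,\dots,u_r)$. Since $\operatorname{dist}(e_j,\mathcal U)\ge\operatorname{dist}(e_j,\Pi\mathcal U)=|\sin\phi_j|$, it remains to prove $\vartheta\ge c\epsilon^3$.

The matrix $P$ commutes with $\tilde S$ block by block, so $Pu_j=p_ju_j$ for some $p_j\in[0,1)$. Put $\ell_j=(1-p_j)\sqrt{s_j}$. The eigenvalue of $M=(I-P)\tilde S(I-P)$ on $u_j$ is

$$
\mu_j=(1-p_j)^2\tilde s_j\in[\ell_j^2/2,\ 2\ell_j^2].
$$

By alignment, the eigenvalue pairs are totally ordered. As $\tilde s_1>\tilde s_r$, we get $\mu_1\ge\mu_r$. The pair of the last block has multiplicity $n>r$, so it occurs after position $r$, and $\mu_r\ge\mu_*$. With (12),

$$
\ell_r\le2\ell_1,\qquad \ell_1\ge c\,\epsilon\sqrt s. \tag{13}
$$

**Step 4: computing the bias.** Up to an error $O(\vartheta)$, the matrix $P$ is diagonal with first $r$ entries $p_j$. Up to $O(\vartheta\sqrt s)$, the matrix $J$ is $\operatorname{diag}(\ell_1,\dots,\ell_r,0,\dots,0)$. Also $|\tilde S_{j'j}|\le\vartheta\|\tilde S\|\le C\vartheta s$.

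Take the $(j',j)$ entry of (3). Row $j'$ of $S^{1/2}$ is zero, and (13) gives $\epsilon^2/m\le C\epsilon^3\ell_1\sqrt s$. Using (11), we find

$$
\frac{|\beta_j|}{16m}\le C\vartheta s+C\epsilon^3\ell_1\sqrt s,\qquad
\beta_j=\sum_{l\le r}\ell_l^2+2\ell_j^2-\ell_j\sqrt{s_j}\Big(\sum_{l\le r}p_l+2p_j\Big). \tag{14}
$$

We show that $\beta_1$ and $\beta_r$ cannot both be small.

If $p_1\le2/3$, then $\ell_1^2\ge100s/9$. Since $\ell_r\le\sqrt s$ and $\ell_1\le10\sqrt s$,

$$
\beta_r\ge\frac{50}9rs-(r+2)s\ge3rs\ge0.3\,r\ell_1\sqrt s .
$$

If $p_1>2/3$, then $\ell_1^2\le\frac{10}3\ell_1\sqrt s$. By (13), $\ell_r^2\le\ell_r\sqrt s\le2\ell_1\sqrt s$. Hence

$$
\beta_1\le\Big(\frac{10}3(r_1+2)+2r_1-\frac{20}3(r_1+2)\Big)\ell_1\sqrt s\le-\frac23\,r\ell_1\sqrt s .
$$

In both cases, (14) gives $(c\epsilon^2-C\epsilon^3)\ell_1\sqrt s\le C\vartheta s$. For large $C_0$, this and (13) imply $\vartheta\ge c\epsilon^3$.

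**Step 5: the case $r=2$, $\kappa=1$.** Replace the first four coordinates $x_0$ by $\sqrt\tau\,x_0+\sqrt{1-\tau}\,\zeta$, where $\zeta$ is an independent uniform sign vector and $\tau\le1/2$. The law remains isotropic. Its log moment generating function is

$$
\frac{\|u\|^2}2+\log\cosh\Big(\frac\tau2u^\top Au\Big)-\sum_{i=1}^4g\big(\sqrt{1-\tau}\,u_i\big),\qquad g(a)=\frac{a^2}2-\log\cosh a .
$$

The second term is at most $\min(\tau^2\|u\|^4,\tau\|u\|^2)$. Since $g(a)\ge c\min(a^4,a^2)$, the sum is at least $c\min(\|u\|^4,\|u\|^2)$. A small absolute constant $\tau$ therefore gives $\kappa=1$.

The symmetries are unchanged, and the marginal densities remain bounded. Fourth cumulants add, and those of $\zeta$ affect only the diagonal of $\mathcal K(G)$. So (11) is multiplied by $\tau^2$, and Steps 1–4 apply with different constants. ∎

### B.6 Proof of Theorem 6

Let $x_j\in\mathbb R^m$ denote the $j$-th column of $X$. By Lemma 2(b), $\bar D=\operatorname{diag}(\delta_j)$ and $M(\bar D)=\operatorname{diag}(\mu_j)$, and both are constant on the coordinates $j>r$. We have

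$$
\mu_j=\sum_{a\le r}s_a\mathbb EQ_{ja}^2+\sigma^2\,\mathbb E[x_j^\top K^{-2}x_j]>0. \tag{15}
$$

**Part (a): consistency.** Fix $j\le r$, and suppose that $\delta_j<\delta_d$. The function $\mathbb E\log\det K$ is symmetric and concave in $(\delta_1,\dots,\delta_d)$, with partial derivatives $\mathbb EQ_{aa}$. Hence $\mathbb EQ_{dd}\le\mathbb EQ_{jj}$. By (6), exchanging $\delta_j$ and $\delta_d$ changes $f+\psi$ by $s_j(\mathbb EQ_{dd}-\mathbb EQ_{jj})\le0$. This contradicts uniqueness, so $\delta_j\ge\delta_d$.

If $\delta_j>\delta_d$, alignment gives $\mu_j\ge\mu_d$. If $\delta_j=\delta_d$, columns $j$ and $d$ are exchangeable. Then (15) and $Q_{jd}^2\le Q_{jj}Q_{dd}$ give

$$
\mu_j-\mu_d=s_j\mathbb E[Q_{jj}^2-Q_{jd}^2]\ge\frac{s_j}2\mathbb E(Q_{jj}-Q_{dd})^2>0 .
$$

The rank condition implies $\delta_j>0$, so $\delta_j^2\mu_j>\delta_d^2\mu_d$ in both cases. Since $\hat W\hat W^\top/T\to\operatorname{diag}(\delta_j^2\mu_j)$ almost surely, $\sin\theta_T\to0$.

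**Part (a): the limit law.** Let $(\hat u_k)$ be an aligning basis. Collect its first $r$ vectors in $\hat U$ and the others in $\hat U_\perp$. Put $\Xi=M_T(\bar D)-M(\bar D)=O_P(T^{-1/2})$. The matrix $M_T(\hat D)$ is diagonal in this basis. Lemmas 7 and 10 give, for $k\le r<l$,

$$
0=\hat b_{lk}\,\hat u_l^\top S\hat u_k+\hat u_l^\top\Xi\hat u_k+o_P(T^{-1/2}),
$$

where $\hat b_{lk}$ is the coefficient of Lemma 7 at $\hat D$.

The component of $\hat u_k$ along $e_j$ tends to zero unless $j\le r$ and $\lambda_k(\hat D)\to\delta_j$. In the latter case, $\hat b_{lk}\to b_j$. Therefore

$$
\hat U_\perp^\top B\operatorname{diag}(s_j)B^\top\hat U=-\hat U_\perp^\top\Xi B\operatorname{diag}(1/b_j)B^\top\hat U+o_P(T^{-1/2}).
$$

The singular values of $B^\top\hat U$ tend to $1$, and $\hat\Pi\to BB^\top$. Hence

$$
(I-\hat\Pi)B=-(I-BB^\top)\,\Xi B\operatorname{diag}\big(1/(b_js_j)\big)+o_P(T^{-1/2}).
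$$

For $l,l'>r$ and $j,k\le r$, symmetry gives $\mathbb Ez_lz_j=0$ and $\mathbb E[z_lz_{l'}z_jz_k]=\mathbf 1_{l=l'}\mathbb E[z_d^2z_jz_k]$. The multivariate central limit theorem completes the proof of (a).

**Part (b).** Let $\chi=1+\operatorname{tr}\bar D/m$. Since $f(0)\le2$, Lemma 1(c) gives $\chi\le1+2/(m\lambda^2)$. For any $j\le d$, put $K_j=K-\delta_jx_jx_j^\top\succeq mI$ and $q_j=x_j^\top K_j^{-1}x_j$. Here $w_j$ denotes the $j$-th coordinate of $w$. The Sherman–Morrison formula gives

$$
Q_{jj}=\frac{q_j}{1+\delta_jq_j},\qquad z_j=\frac{q_jw_j+x_j^\top K_j^{-1}(y-w_jx_j)}{1+\delta_jq_j}.
$$

By the Cauchy–Schwarz inequality,

$$
\frac1{q_j}\le\frac m{\|x_j\|^2}\Big(1+\frac1m\sum_{l\ne j}\delta_l\frac{\langle x_l,x_j\rangle^2}{\|x_j\|^2}\Big).
$$

The bracket is independent of $\|x_j\|$ and has $L^8$ norm at most $C\chi$. Thus $q_j\ge c/\chi$ with probability at least $3/4$. Since $Q_{jj}\ge\min(q_j,1)/(1+\delta_j)$,

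$$
b_j\ge\frac c{\chi^2(1+\delta_j)(1+\delta_d)} .
$$

The ratio $(1+\delta_j)/(1+\delta_jq_j)$ also has $L^8$ norm at most $C\chi$. For $m\ge20$, bound it by $\max(1,1/q_j)$ and use inverse chi-square moments. For $m<20$, bound it by $1+\delta_j\le m\chi$.

We have $q_j\le\|x_j\|^2/m$. Given all variables other than $x_j$, the term $x_j^\top K_j^{-1}(y-w_jx_j)$ is centered Gaussian with standard deviation at most $\|y-w_jx_j\|/m$. Hölder's inequality now gives

$$
(1+\delta_j)\,\mathbb E[z_j^4\mid w]^{1/4}\le C\chi\big(|w_j|+m^{-1/2}\big).
$$

As $w_d=0$, it follows that

$$
(1+\delta_j)^2(1+\delta_d)^2\,\mathbb E[z_j^2z_d^2]\le C\chi^4\,\frac{s_j+1/m}m .
$$

Dividing by $b_j^2s_j^2$ proves (b).

**Part (c): the explicit cases.** Suppose that $\operatorname{rank}\bar D<r$. Then $\delta_j=0$ for some $j\le r$, so $\delta_d=0$, and $K$ is independent of $x_j$. By (15) and Jensen's inequality,

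$$
\lambda^2\ge\mu_j\ge(s_r+\sigma^2/m)\,\mathbb E(\operatorname{tr}K^{-1})^2 .
$$

If $m\ge2r-2$, then $\operatorname{tr}K^{-1}\ge(m-r+1)/m\ge1/2$. If $s_1=s_r$, symmetry gives $\bar D=0$ and $\operatorname{tr}K^{-1}=1$. Both cases contradict the stated bound on $\lambda$.

**Part (c): small $\lambda$.** Suppose that $\operatorname{rank}\bar D<r$ along a sequence $\lambda\to0$. Put $D'=\lambda\bar D$ and $\alpha'=\alpha/\lambda=(XD'X^\top+m\lambda I)^{-1}y$. As $\delta_d=0$, Lemma 1(c) gives

$$
\mathbb E\|\alpha'\|^2=\mu_d/\lambda^2\le1,\qquad \mathbb E(x_j^\top\alpha')^2=1\ \text{ whenever }\delta_j>0 .
$$

Hence $\operatorname{tr}D'\le\mathbb E[y^\top\alpha']\le\sqrt{2m}$. Pass to a limit $D'\to D_0$, with support $\mathcal I$ of size $k$.

Fatou's lemma gives $\sigma^2\mathbb E\operatorname{tr}(XD_0X^\top)^{-2}\le1$, where the trace is infinite for a singular matrix. So the Wishart matrix $Y=X_{\mathcal I}X_{\mathcal I}^\top$ has an integrable inverse. This means that $k\ge m+2$ and $\mathbb EY^{-1}=aI$, with $a=1/(k-m-1)$.

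Let $\alpha_0=(XD_0X^\top)^{-1}y$. Fatou's lemma gives $\mathbb E\|\alpha_0\|^2\le1$. Along the sequence, $\|X_{\mathcal I}^\top\alpha'\|^2$ is eventually bounded by a fixed multiple of the integrable variable $y^\top Y^{-1}y$. Dominated convergence gives $\mathbb E\|X_{\mathcal I}^\top\alpha_0\|^2=k$.

Write $X_{\mathcal I}=Y^{1/2}O^\top$, where $O$ has orthonormal columns and is independent of $Y$. Let $G=(O^\top D_0O)^{-1}$, with $D_0$ restricted to $\mathcal I$. The vector $\xi'=y-X_{\mathcal I}w_{\mathcal I}$ is centered given $w$ and has covariance $\sigma'^2I$ for some $\sigma'$. The pair $(w,\xi')$ is independent of $X_{\mathcal I}$. Since $\alpha_0=Y^{-1/2}G(O^\top w_{\mathcal I}+Y^{-1/2}\xi')$,

$$
k=\mathbb E\|GO^\top w_{\mathcal I}\|^2+\sigma'^2a\,\mathbb E\operatorname{tr}G^2,
$$

$$
\mathbb E\|\alpha_0\|^2=a\,\mathbb E\|GO^\top w_{\mathcal I}\|^2+\sigma'^2\,\mathbb E\|G^{1/2}Y^{-1}G^{1/2}\|_F^2 .
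$$

By Jensen's inequality in $Y^{-1}$, the last expectation is at least $a^2\,\mathbb E\operatorname{tr}G^2$. Hence $\mathbb E\|\alpha_0\|^2\ge ak>1$, a contradiction. ∎
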